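# A square-root law for the proximal terms of the alternating directions method

Claude

*Autonomous unpublished manuscript*

**Abstract.** Proximal terms make the sub-problems of the alternating directions method (ADM) easier, and they are generally expected to increase the number of outer iterations. We ask by how much they can decrease it. For monotone variational inequalities and constant matrices, we show that enlarging the proximal matrices can reduce the worst-case number of iterations needed to halve the residual to the order of its square root, and no further. The gain is not confined to special examples. Every problem having an error bound with constant $\kappa\ge1$ can be enlarged by variables that leave the original iteration unchanged, after which a proximal term replaces the usual bound $O(\kappa^2)$ by $O(\kappa)$. For convex programs, a similar construction gives a last-iterate residual $O(1/N)$ for a prescribed number $N$ of iterations, without an error bound. Applied to the basic ADM for a convex program, it alters only one sub-problem. All rates concern exactly solved sub-problems.

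**Key words.** variational inequality – alternating directions method – proximal term – error bound – acceleration

## 1. Introduction

Let $f$ and $g$ be continuous monotone mappings on closed convex sets $\mathcal X\subset\mathbb R^n$ and $\mathcal Y\subset\mathbb R^m$. We study the variational inequality (VI) defined by $(f,g)$ on

$$\{u=(x,y)\mid x\in\mathcal X,\ y\in\mathcal Y,\ Ax+By=b\},\qquad b\in\mathbb R^l. \tag{1.1}$$

Using normal cones, put $F_1=f+N_{\mathcal X}$, $F_2=g+N_{\mathcal Y}$ and $F(u)=F_1(x)\times F_2(y)$. With a multiplier $\lambda$, the task is to find $z=(x,y,\lambda)$ such that

$$0\in T(z):=\big(F(u)-(A,B)^T\lambda\big)\times\{Ax+By-b\}. \tag{1.2}$$

He, Liao, Han and Yang [9], extending a method of Eckstein [5], introduced a proximal ADM with a symmetric penalty matrix $H\succ0$ and symmetric proximal matrices $R,S$. For constant matrices it reads

$$0\in F_1(x^{k})-A^T[\lambda^{k-1}-H(Ax^{k}+By^{k-1}-b)]+R(x^{k}-x^{k-1}), \tag{1.3}$$

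$$0\in F_2(y^{k})-B^T[\lambda^{k-1}-H(Ax^{k}+By^{k}-b)]+S(y^{k}-y^{k-1}), \tag{1.4}$$

$$\lambda^{k}=\lambda^{k-1}-H(Ax^{k}+By^{k}-b). \tag{1.5}$$

We allow $R,S\succeq0$. The choice $R=S=0$ is the basic ADM [7].

The concluding section of [9] describes a trade-off: larger proximal matrices give easier sub-problems but more outer iterations, so they should normally be kept small. Similar advice appears in [6]. It is supported by the usual complexity bounds, which are minimized by the smallest permissible matrices [13]. A comparison of upper bounds, however, does not compare the methods. This raises the following question: *can a proximal term reduce the number of outer iterations, and if so, by how much?*

Let $\tau$ be the worst-case number of iterations that halve the residual, and let $\kappa$ be the constant of the error bound. Both are defined in Sect. 2. Taking $\kappa\ge1$ for this summary, our answer is as follows.

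- Enlarging the proximal matrices cannot reduce $\tau$ below a constant multiple of $\sqrt\tau$, provided that the resulting $R+A^THA$ and $S+B^THB$ are positive definite (Theorem 1).
- The square root is attained by $H=R=S=I$. This happens on convex quadratic programs against the basic ADM with any scalar penalty, and on affine VIs against the basic ADM with any penalty matrix (Theorem 6).
- Every problem with finite $\kappa$ has an enlargement that does not affect the given method, and on which a larger proximal matrix achieves $\tau=O(\kappa)$. For convex programs we also obtain a residual $O(1/N)$ after a prescribed number $N$ of iterations (Theorems 4 and 5).
- The usual advice is right, up to a constant factor, for nonsingular skew-symmetric linear problems and for sufficiently strongly convex programs (Theorems 2 and 3).

For the ordinary method, the standard error bound analysis gives $\tau=O(\kappa^2)$; see, e.g., [8]. Without an error bound the residual is $O(1/\sqrt N)$ [10]. This exponent is sharp [4], and averaging does not yield $O(1/N)$ [3]. The orders $O(1/N)$ and $O(\kappa)$ have been reached by Halpern-type schemes [12,17,18] and by restarts [1], and they are optimal in the linear-span models of [1,3]. Those schemes recombine whole primal-dual iterates, with weights that depend on the iteration counter or with restarts. Here the same orders are reached by the stationary iteration (1.3)–(1.5) itself. For the basic ADM on a convex program, it suffices to act on one primal block.

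After the new variables are eliminated, our proximal term pulls the iterate towards an exponential average of its past. This device is known. Holding and Lestas [11] and You and Mallada [19] use such auxiliary variables to make saddle flows converge, and Zhang and Luo [20] use an averaged proximal centre for nonconvex problems. Our use of the Lagrangian together with the squared step length follows the mixed-potential idea of Brayton and Moser [2]. To our knowledge, the comparison of proximal matrices and the optimal orders for one-block averaging are new.

Section 2 collects the notation and basic inequalities. Section 3 bounds the possible gain, and Sect. 4 constructs proximal terms that attain it. Section 5 contains some concluding remarks.

## 2. Preliminaries

The following is assumed throughout.

**Assumption A.** The operators $F_1$ and $F_2$ are maximal monotone, and $\mathcal Z^*=T^{-1}(0)$ is nonempty.

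We call (1.2) a *convex program* if $F=\partial\theta$, where $\theta(u)=\theta_1(x)+\theta_2(y)$ is closed, proper and convex. Put

$$D=\operatorname{diag}(R,S),\qquad W=\operatorname{diag}(R,\,S+B^THB),\qquad G=\operatorname{diag}(W,H^{-1}).$$

Then $\|z\|_G=(z^TGz)^{1/2}$ is the seminorm used in [9]. Let $d(z)=\inf\{\|z-z^*\|_G\mid z^*\in\mathcal Z^*\}$.

A *run* is any sequence $\{z^k\}_{k\ge0}$ satisfying (1.3)–(1.5). We call $D$ *admissible* if $R+A^THA\succ0$ and $S+B^THB\succ0$. In this case the sub-problems are strongly monotone, so every $z^0$ starts exactly one run. For any sequence we write $\Delta z^k=z^k-z^{k-1}$, and we set

$$\delta_k=\|\Delta z^k\|_G,\quad d_k=d(z^k),\quad \hat\lambda^k=\lambda^k+HB\Delta y^k,\quad \hat z^k=(x^k,y^k,\hat\lambda^k).$$

As in [15], substitution shows that (1.3)–(1.5) is equivalent to

$$-G\Delta z^k\in T(\hat z^k). \tag{2.1}$$

Thus $\delta_k$ measures the violation of (1.2) at $\hat z^k$, and we call it the *residual*. We also have

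$$\phi^k:=(A,B)^T\hat\lambda^k-W\Delta u^k\in F(u^k),\qquad \|\hat z^k-z^k\|_G=\|B\Delta y^k\|_H\le\delta_k. \tag{2.2}$$

For $q=(q_u,q_\lambda)=(q_x,q_y,q_\lambda)$, define

$$\psi(q)=\|q\|_G^2+2q_\lambda^TBq_y=\|q_u\|_D^2+\|q_\lambda+HBq_y\|_{H^{-1}}^2.$$

Clearly $0\le\psi(q)\le2\|q\|_G^2$. The next lemma is essentially known [9,10]. We prove it because we need the monotonicity terms that are usually discarded.

**Lemma 1.** *Let $z^*\in\mathcal Z^*$ and $\phi^*=(A,B)^T\lambda^*$. Every run satisfies*

$$\|z^{k-1}-z^*\|_G^2=\|z^k-z^*\|_G^2+\psi(\Delta z^k)+2(u^k-u^*)^T(\phi^k-\phi^*),\quad k\ge1, \tag{2.3}$$

$$\delta_{k-1}^2\ge\delta_k^2+2(\Delta u^k)^T\Delta\phi^k,\quad k\ge2, \tag{2.4}$$

$$\sum_{k\ge s+2}\delta_k^2\le d_s^2,\quad s\ge0. \tag{2.5}$$

*In particular, $d_k$ and $\delta_k$ are non-increasing. If $D$ is admissible, then $d_k\to0$.*

*Proof.* Let $w^k$ be the difference of two runs and $\chi^k$ the difference of their vectors $\phi^k$. Subtract their relations (2.1) and multiply by $w^k+(0,0,HB\Delta w_y^k)$. The skew-symmetric terms cancel, leaving

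$$(w_u^k)^T\chi^k=-(w^k)^TG\Delta w^k-(\Delta w_\lambda^k)^TB\Delta w_y^k.$$

Equivalently,

$$\|w^{k-1}\|_G^2=\|w^k\|_G^2+\psi(\Delta w^k)+2(w_u^k)^T\chi^k.$$

Comparing a run with the constant run $z^*$ gives (2.3). Comparing it with its own shift gives (2.4).

Since $B^T\lambda^k-S\Delta y^k\in F_2(y^k)$, monotonicity yields

$$2(\Delta\lambda^k)^TB\Delta y^k\ge\|\Delta y^k\|_S^2-\|\Delta y^{k-1}\|_S^2,\quad k\ge2.$$

Also $\psi(\Delta z^{s+1})\ge\|\Delta y^{s+1}\|_S^2$. Summing (2.3) over $k\ge s+1$ now proves (2.5).

If $D$ is admissible, (2.3) bounds $Rx^k$, $y^k$ and $\lambda^k$, and then (1.5) bounds $Ax^k$. Hence $\{z^k\}$ is bounded. Since $\delta_k\to0$ and $T$ has a closed graph, (2.1) and (2.2) show that every cluster point is a solution. Therefore $d_k\to0$. □

**Definitions.** Fix $H$ and $\varepsilon\in(0,\infty]$.

a) The *error bound constant* $\kappa_\varepsilon(D)$ is the least $\kappa\ge0$ such that

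$$d(p)\le\kappa\|q\|_G\quad\text{whenever } Gq\in T(p)\text{ and }\|q\|_G\le\varepsilon. \tag{2.6}$$

b) The *halving time* $\tau_\varepsilon(D)$ is the least integer $N\ge1$ such that $\delta_{N+1}\le\delta_1/2$ for every run with $\delta_1\le\varepsilon$.

Either quantity is $\infty$ if no such number exists. We omit $\varepsilon$ when it is the same throughout a statement. For linear and convex quadratic programs, and for affine VIs on polyhedra, $\kappa_\varepsilon$ is finite for small $\varepsilon$, because polyhedral multifunctions are locally upper Lipschitz [16].

## 3. The halving time and its main properties

Our first theorem limits what any proximal term can achieve. Its lower estimate is a quantitative form of the principle that linear convergence requires an error bound; cf. [14].

**Theorem 1.** *Let $0\preceq D\preceq D'$, with $D'$ admissible. Then $\kappa(D)\le\kappa(D')$ and*

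$$\tau(D)\le4(\kappa(D)+1)^2+2,\qquad \tau(D')\ge\tfrac12\kappa(D'). \tag{3.1}$$

*Consequently,*

$$\tau(D')\ge\sqrt{\tau(D)/38}. \tag{3.2}$$

*Proof.* Let $G'\succeq G$ correspond to $D'$. The range of $G$ lies in that of $G'$, so any $Gq$ can be written as $G'q'$. Then

$$\|q'\|_{G'}^2=q'^TGq\le\|q'\|_{G'}\|q\|_G,\quad\text{so}\quad\|q'\|_{G'}\le\|q\|_G. \tag{3.3}$$

Distances do not decrease when $G$ is replaced by $G'$. This proves $\kappa(D)\le\kappa(D')$.

For a run with matrix $D$ and $\delta_1\le\varepsilon$, relations (2.1), (2.2) and (2.6) give

$$d_1\le(\kappa(D)+1)\delta_1. \tag{3.4}$$

Lemma 1 gives $(N-1)\delta_{N+1}^2\le d_1^2$, and the first inequality in (3.1) follows.

For the second inequality, drop the primes and suppose $\tau<\infty$. Given $Gq\in T(p)$ with $\|q\|_G\le\varepsilon$, set

$$z^1=p+(0,0,HBq_y),\qquad z^0=z^1+q. \tag{3.5}$$

Then $\hat z^1=p$ and (2.1) holds for $k=1$. These points therefore begin a run with $\delta_1=\|q\|_G$. Every tail of a run is a run, so $\delta_{k+\tau}\le\delta_k/2$ for all $k\ge1$. Since $d_k\to0$,

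$$d(p)\le\delta_1+d_1\le\sum_{k\ge1}\delta_k\le2\tau\|q\|_G.$$

This proves (3.1). Finally, $\tau(D)\le4(2\tau(D')+1)^2+2\le38\,\tau(D')^2$. □

For linear problems there is a second limit, set by the rank of the symmetric part of $F$. Affine problems with a nonsingular Jacobian reduce to this case by translation.

**Theorem 2.** *Let $F(u)=Mu$ and $b=0$, let $T$ be nonsingular, and let $r=\operatorname{rank}(M+M^T)$. Fix $D\succeq0$ and $t>1$. Suppose that for every $p$ in some subspace $P$ of dimension $i\ge1$ one has $Tp=Gq$ with $t\|q\|_G\le\|p\|_G$. Then every admissible $D'\succeq D$ satisfies*

$$\tau(D')\ge\min\Big\{\frac{(t-1)^2}{4},\ \Big\lfloor\frac{i-1}{r}\Big\rfloor\frac{t-1}{2}\Big\}, \tag{3.6}$$

*where the second entry is $\infty$ for $r=0$. In particular, $r=0$ implies $\tau(D')\ge\tau(D)/66$.*

*Proof.* By (3.3) the hypothesis persists when $D$ is enlarged, so we may take $D'=D$ and $\tau<\infty$. By homogeneity, $\varepsilon$ plays no role. For $p\in P$ take $q=G^\dagger Tp$ and start a run by (3.5). The run depends linearly on $p$. For $p\ne0$ we have

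$$\delta_1>0,\qquad d_1=\|z^1\|_G\ge\|p\|_G-\|q\|_G\ge(t-1)\delta_1.$$

The iteration is a linear map whose only fixed point is $0$. Hence there is a run $\{w^k\}$ with $\Delta w^1=z^1$, and then $\Delta w^k=z^k$ for all $k\ge1$. Applying the definition of $\tau$ to this run gives $d_{\tau+1}\le d_1/2$. With $\Sigma=M+M^T$, relations (2.3) and (2.4) yield

$$\tfrac34d_1^2\le2\tau\delta_1^2+\sum_{k=2}^{\tau+1}\|u^k\|_\Sigma^2,\qquad \sum_{k\ge2}\|\Delta u^k\|_\Sigma^2\le\delta_1^2. \tag{3.7}$$

For $r=0$, the first inequality proves (3.6).

For $r>0$, let $L=\lfloor(i-1)/r\rfloor$. We may assume $L\ge1$. Cover $2,\dots,\tau+1$ by $L$ consecutive blocks of length $h=\lceil\tau/L\rceil$, starting at $2$. Requiring $\Sigma u^k=0$ at the first index of each block imposes at most $Lr<i$ linear conditions on $p$, so some $p\ne0$ meets them. The Cauchy–Schwarz inequality in each block gives

$$\sum_{k=2}^{\tau+1}\|u^k\|_\Sigma^2\le\frac{h(h-1)}2\,\delta_1^2\le(h-1)^2\delta_1^2\le\frac{\tau^2}{L^2}\,\delta_1^2.$$

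Thus $\frac34(t-1)^2\le2\tau+\tau^2/L^2$, which implies (3.6).

For the last assertion, take $i=1$ and let $t$ increase to $\kappa(D)$. This gives $\kappa(D)\le1+2\sqrt{\tau(D')}$, which is trivial if $\kappa(D)\le1$. Now apply (3.1). □

Proximal terms also cannot help much when there is enough curvature. In that case the given method already has a halving time linear in $\kappa$.

**Theorem 3.** *Consider a convex program, and suppose that for some $\mu>0$,*

$$(u-u')^T(\phi-\phi')\ge\mu\|u-u'\|_W^2\quad\text{for all }\phi\in F(u),\ \phi'\in F(u').$$

*Then $\tau(D)\le8\kappa(D)+14/\mu+25$. Hence $\tau(D)\le16\tau(D')+14/\mu+25$ for every admissible $D'\succeq D$.*

For $D=0$, strong convexity of $\theta_2$ alone is sufficient. The proof rests on the next lemma, which says that in a convex program the primal steps control the dual steps. The lemma is also the main tool of Sect. 4.

**Lemma 2.** *For a convex program, every run and every $s\ge1$ satisfy*

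$$\sum_{k>s}\delta_k^2\le7\sum_{k>s}\|\Delta u^k\|_W^2+4\delta_s^2+2\delta_sd_s. \tag{3.8}$$

*Proof.* Put $\alpha_k=\|\Delta u^k\|_W$ and $\omega_k=\|\Delta\lambda^k\|_{H^{-1}}$, so that $\delta_k^2=\alpha_k^2+\omega_k^2$. Let $\theta^*$ be the optimal value, and define

$$\rho^k=Ax^k+By^k-b=-H^{-1}\Delta\lambda^k,\qquad \ell_k=\theta(u^k)-\theta^*-(\hat\lambda^k)^T\rho^k.$$

For $k\ge2$, convexity gives $\theta(u^k)-\theta(u^{k-1})\ge(\phi^{k-1})^T\Delta u^k$. Using (2.2), we obtain

$$\begin{aligned}\ell_k-\ell_{k-1}&\ge-(\Delta\hat\lambda^k)^T\rho^k-(\Delta u^{k-1})^TW\Delta u^k\\&\ge\omega_k^2-\omega_k(\alpha_k+\alpha_{k-1})-\alpha_{k-1}\alpha_k\\&\ge\tfrac12\omega_k^2-\tfrac32(\alpha_k^2+\alpha_{k-1}^2).\end{aligned}$$

Therefore

$$\sum_{k=s+1}^N\omega_k^2\le6\sum_{k>s}\alpha_k^2+3\delta_s^2+2\ell_N-2\ell_s. \tag{3.9}$$

Let $z^*\in\mathcal Z^*$. The subgradient inequality at $u^N$ gives

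$$\ell_N\le-(\Delta u^N)^TW(u^N-u^*),$$

and the right side tends to zero by Lemma 1. The subgradient inequality at $u^*$ gives

$$\ell_s\ge(\lambda^*-\hat\lambda^s)^T\rho^s\ge-\omega_s\big(\|z^s-z^*\|_G+\alpha_s\big).$$

Hence $-2\ell_s\le2\delta_sd_s+\delta_s^2$. Let $N\to\infty$ in (3.9) and add $\sum_{k>s}\alpha_k^2$. □

*Proof of Theorem 3.* By (2.4), $\sum_{k>1}\|\Delta u^k\|_W^2\le\delta_1^2/(2\mu)$. If $\delta_1\le\varepsilon$, then (3.8) and (3.4) give

$$N\delta_{N+1}^2\le\Big(\frac7{2\mu}+2\kappa(D)+6\Big)\delta_1^2.$$

This proves the first bound. The second follows from Theorem 1. □

## 4. An accelerating proximal term and its convergence rate

By Theorem 2, a problem without curvature may admit no substantial gain. We therefore supply curvature in additional variables that have no influence on the solution. We begin with convex programs.

Fix $H$ and $D$. Choose $C=\operatorname{diag}(C_x,C_y)$ of full row rank with $C^TC=W$. If $R=0$, the block $C_x$ has no rows.

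**The enlarged problem and its proximal term:**

**Step 1.** *Append free vectors $\xi_1,\dots,\xi_J$, each of dimension $\operatorname{rank}W$, and add $\frac12\|\xi\|^2=\frac12\sum_j\|\xi_j\|^2$ to the objective. Assign their components to the two blocks according to the rows of $C$. Leave the constraint unchanged.*

**Step 2.** *Choose $\gamma_j\in(0,1]$ and $c_j>0$ with $\sum_jc_j\le1$. Define the proximal matrix $\bar D$ by*

$$\|(u,\xi)\|_{\bar D}^2=\|u\|_D^2+\sum_{j=1}^Jc_j\|a_j\|^2,\qquad a_j=Cu-e_j,\quad e_j=\frac{\xi_j}{\sqrt{c_j\gamma_j}}. \tag{4.1}$$

**Step 3.** *Apply (1.3)–(1.5) to the enlarged problem with $H$ and $\bar D$.*

The matrix $\bar D$ respects the two blocks and dominates $D\oplus0$. It is admissible if $D$ is, and positive definite if $D$ is.

With $D\oplus0$ in place of $\bar D$, the method sets $\xi^k=0$ for $k\ge1$ and reproduces the original iterates. Both $\kappa$ and $\tau$ are then unchanged. Any gain is therefore due to the added proximal term.

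A bar will mark quantities of the enlarged method, while $\delta_k$ and $d_k$ are still computed from $z^k=(x^k,y^k,\lambda^k)$. Thus

$$\bar\delta_k^2=\delta_k^2+\sum_jc_j\|\Delta a_j^k\|^2.$$

For the enlarged problem, (2.1) becomes

$$\Delta a_j^k=\gamma_je_j^k,\qquad -G\Delta z^k-\Big(C^T\sum_jc_j\Delta a_j^k,\ 0\Big)\in T(\hat z^k). \tag{4.2}$$

Since $C$ has full row rank, it follows that

$$Gq^k\in T(\hat z^k)\quad\text{for some }q^k\text{ with}\quad\|q^k\|_G\le\delta_k+\sum_jc_j\|\Delta a_j^k\|\le\sqrt2\,\bar\delta_k. \tag{4.3}$$

So $\bar\delta_k$ controls the residual of the original problem in the original seminorm.

*Remark 1.* Let $D=0$, $J=1$, $c_1=1$ and $\gamma_1=\gamma$. Write $a_1^k=C_yy_{\rm av}^k$ and eliminate $\xi$. Steps (1.3) and (1.5) are unchanged. The only change is to add

$$\frac{\gamma}{1+\gamma}B^THB(y^k-y_{\rm av}^{k-1})$$

to (1.4), and to update $y_{\rm av}^k=(y_{\rm av}^{k-1}+\gamma y^k)/(1+\gamma)$.

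**Theorem 4.** *Consider a convex program and any $D\succeq0$.*

*a) Suppose that $K=2\kappa_\varepsilon(D)+2$ is finite. Take $J=1$, $c_1=1$ and $\gamma_1=\gamma$. Then*

$$\bar\tau_{\varepsilon/2}\le\lceil168\gamma K^2+252/\gamma\rceil.$$

*In particular, $\gamma=1/K$ gives $\bar\tau_{\varepsilon/2}\le\lceil840(\kappa_\varepsilon(D)+1)\rceil$.*

*b) Take any $J\ge1$, with $\gamma_j=4^{-j}$, $c_j=2^{j-J-1}$ and $\xi^0=0$. Without any error bound, the vector in (4.3) satisfies*

$$\|q^N\|_G\le2\cdot4^{-J}d_0\qquad\text{for all }N\ge1428\cdot4^J.$$

By Theorem 1, every admissible proximal matrix dominating $D\oplus0$ has halving time at least $\kappa_\varepsilon(D)/2$ at level $\varepsilon$. For $\varepsilon=\infty$, part a) is thus optimal up to an absolute factor on each individual problem. Part b) gives a residual $O(d_0/N)$ with $J=O(\log N)$. Both parts follow from one estimate.

**Lemma 3.** *Every run of the enlarged method satisfies, for all $s\ge1$, $N\ge1$ and $j\le J$,*

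$$N\bar\delta_{s+N}^2\le\sum_{k>s}\bar\delta_k^2\le\frac{21}{c_j}\,\Phi,\qquad \Phi:=\gamma_j\bar d_s^2+\frac{\bar\delta_s^2}{\gamma_j}. \tag{4.4}$$

*Proof.* The first inequality holds because $\bar\delta_k$ is non-increasing.

For the enlarged problem, the monotonicity terms in (2.3) and (2.4) are at least $2\|\xi^k\|^2$ and $2\|\Delta\xi^k\|^2$, respectively. Hence the numbers

$$t_k=2\gamma_j\|\xi^k\|^2+2\|\Delta\xi^k\|^2/\gamma_j$$

satisfy $\sum_{k>s}t_k\le\Phi$. By (4.2), $C\Delta u^k=\gamma_je_j^k+\Delta e_j^k$, so $c_j\|C\Delta u^k\|^2\le t_k$.

If $\gamma_i\le\gamma_j$, then

$$c_i\|\Delta a_i^k\|^2=\gamma_i\|\xi_i^k\|^2\le\gamma_j\|\xi_i^k\|^2.$$

If $\gamma_i>\gamma_j$, then $\Delta a_i^k=C\Delta u^k-\Delta e_i^k$ gives

$$c_i\|\Delta a_i^k\|^2\le2c_i\|C\Delta u^k\|^2+2\|\Delta\xi_i^k\|^2/\gamma_j.$$

The weights $c_i$ in the second case sum to at most $1-c_j$. The squared primal step of the enlarged method therefore satisfies

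$$\|C\Delta u^k\|^2+\sum_ic_i\|\Delta a_i^k\|^2\le(3-2c_j)\|C\Delta u^k\|^2+t_k\le(3/c_j-1)t_k.$$

Apply Lemma 2 to the enlarged program. Since $4\bar\delta_s^2+2\bar\delta_s\bar d_s\le5\Phi$, the right side of (3.8) is at most $7(3/c_j-1)\Phi+5\Phi\le21\Phi/c_j$. □

*Proof of Theorem 4.* a) Drop the index $j$, and let $\bar\delta_1\le\varepsilon/2$. By (4.3), (2.6) and (2.2),

$$d_1\le(\sqrt2\,\kappa_\varepsilon(D)+1)\bar\delta_1.$$

Also $a^1-Cu^*=C(u^1-u^*)-e^1$ and $e^1=\Delta a^1/\gamma$. Hence

$$\bar d_1\le\sqrt2\,d_1+\|e^1\|\le(K+1/\gamma)\bar\delta_1. \tag{4.5}$$

For $s=1$ this gives

$$\Phi\le(\gamma K^2+2K+2/\gamma)\bar\delta_1^2\le(2\gamma K^2+3/\gamma)\bar\delta_1^2.$$

The assertion follows from (4.4).

b) By (2.5), $\bar\delta_2\le\bar d_0=4\gamma_1\bar d_0$. Suppose that $\bar\delta_s\le4\gamma_j\bar d_0$. Then $\Phi\le17\gamma_j\bar d_0^2$. By (4.4), a further

$$N_j=357/(c_j\gamma_j)=357\cdot2^{J+1+j}$$

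iterations bring the residual to at most $\gamma_j\bar d_0$. Apply this for $j=1,\dots,J$. The total number of iterations is $2+\sum_jN_j\le1428\cdot4^J$. Since $\xi^0=0$, we have $\bar d_0\le\sqrt2\,d_0$, and (4.3) completes the proof. □

The enlarged problem does not depend on $\gamma$, which is purely a proximal parameter. It can be adjusted without knowing $\kappa$.

**The adjustment rule:** *Take $J=1$, $c_1=1$ and initially $\gamma=1$. Work in stages of $420/\gamma+1$ iterations. If the last residual of a stage exceeds half of its first residual, halve $\gamma$. Always continue from the current $(z,\xi)$.*

**Corollary 1.** *For a convex program with finite $K=2\kappa_\varepsilon(D)+2$, the rule changes $\gamma$ finitely often. If moreover $\bar d_0\le\varepsilon$, then for each $\eta\in(0,1)$ it reaches a residual at most $\eta\bar d_0$ within $O(K\log(K/\eta))$ iterations.*

*Proof.* Let $s$ be the first iteration of a stage that ends with a change. By (4.4), the last squared residual of that stage is at most $(\gamma^2\bar d_s^2+\bar\delta_s^2)/20$. Since it exceeds $\bar\delta_s^2/4$, we get

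$$\bar\delta_s<\gamma\bar d_s/2. \tag{4.6}$$

The change multiplies $e$ by $\sqrt2$. It therefore moves $a$ by at most $(\sqrt2-1)\bar\delta_s/\gamma\le\bar d_s/4$. In the coordinates $(z,a)$, neither the seminorm nor the solution set depends on $\gamma$. So after $j$ changes the distance is at most $(5/4)^j\bar d_0$.

By (4.6), another change then requires $\bar\delta_s\le\frac12(5/8)^j\bar d_0$. Once this bound is at most $\varepsilon/2$, relations (4.5) and (4.6) force $\gamma>1/K$. Thus there are finitely many changes.

If $\bar d_0\le\varepsilon$, this argument applies from the start, so $\gamma>1/(2K)$ always. The first residual with each value of $\gamma$ is at most twice the current distance, hence at most $2\bar d_0/\gamma\le4K\bar d_0$. Each value is therefore used for $O(\log(K/\eta))$ stages before the target is reached. The stage lengths of the distinct values sum to $O(K)$. □

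Lemma 2 needs an objective function. For a general VI we instead copy the multiplier into a primal variable, on which a proximal term can act.

Append $\xi$, with operator $\xi\mapsto\xi$, and use (4.1) with $J=1$, $c_1=1$ and $\gamma_1=\gamma$. In addition, append free vectors $\sigma,\pi,\zeta\in\mathbb R^l$ to the first block, with the monotone operator

$$(\sigma,\pi,\zeta)\mapsto(\pi,-\sigma,\zeta).$$

Replace the constraint by $Ax+H^{-1/2}\sigma+By=b$, and add to (4.1) the form

$$\|\sigma\|^2+\|\zeta\|^2+\|a'\|^2,\qquad a'=\pi-\zeta/\sqrt\gamma. \tag{4.7}$$

The solutions are the original ones together with $\xi=0$, $\sigma=\zeta=0$ and $\pi=H^{-1/2}\lambda^*$. Without the new proximal terms, the first sub-problem forces $\sigma=0$, whatever the penalty matrix. The original iterates, $\kappa$ and $\tau$ are then unchanged. Admissibility and positive definiteness again pass from $D$ to $\bar D$.

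**Theorem 5.** *There is an absolute constant $c$ such that, for every problem satisfying Assumption A, every $D\succeq0$ and every $\gamma\in(0,1]$, this enlarged method satisfies*

$$\bar\tau_{\varepsilon/2}\le c\,\big(\gamma\kappa_\varepsilon(D)^2+1/\gamma\big).$$

*If $\kappa_\varepsilon(D)$ is finite, then $\gamma=1/(\kappa_\varepsilon(D)+1)$ gives $\bar\tau_{\varepsilon/2}\le2c(\kappa_\varepsilon(D)+1)$.*

*Proof.* The new rows of (2.1) read

$$\Delta a^k=\sqrt\gamma\,\xi^k,\qquad \sigma^k=\Delta a'^k=\sqrt\gamma\,(\zeta^k+\Delta\zeta^k),\qquad H^{-1/2}\hat\lambda^k=\pi^k+\Delta\sigma^k. \tag{4.8}$$

Consequently,

$$\bar\delta_k^2=\delta_k^2+\|\Delta a^k\|^2+\|\Delta\sigma^k\|^2+\|\Delta\zeta^k\|^2+\|\sigma^k\|^2.$$

Put $\Phi=\gamma\bar d_1^2+\bar\delta_1^2/\gamma$. Call a sequence *controlled* if the sum of its squared norms over $k\ge2$ is at most an absolute multiple of $\Phi$.

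By (2.3) and (2.4), the sequences $\sqrt\gamma\,\xi^k$, $\sqrt\gamma\,\zeta^k$, $\Delta\xi^k/\sqrt\gamma$ and $\Delta\zeta^k/\sqrt\gamma$ are controlled. By (4.8) and $\gamma\le1$, so are

$$\Delta a^k,\qquad\Delta\zeta^k,\qquad\sigma^k,\qquad C\Delta u^k=\Delta a^k+\frac{\Delta\xi^k}{\sqrt\gamma},\qquad\Delta\pi^k=\sigma^k+\frac{\Delta\zeta^k}{\sqrt\gamma}.$$

The initial terms $\sigma^1$, $\Delta\sigma^1$ and $C\Delta u^1$ have norm at most $\bar\delta_1\le\sqrt\Phi$. Hence $\Delta\sigma^k$ and the second differences $\Delta^2\sigma^k$ and $H^{1/2}B\Delta^2y^k$ are controlled. Differencing the last equation of (4.8) shows that

$$H^{-1/2}\Delta\lambda^k=\Delta\pi^k+\Delta^2\sigma^k-H^{1/2}B\Delta^2y^k$$

is controlled as well. This accounts for every term of $\bar\delta_k^2$, so $N\bar\delta_{N+1}^2=O(\Phi)$.

Now let $\bar\delta_1\le\varepsilon/2$. The original rows of (2.1) give

$$-G\Delta z^1-(C^T\Delta a^1,\ H^{-1/2}\sigma^1)\in T(\hat z^1).$$

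This vector equals $Gq$ with $\|q\|_G\le\sqrt2\,\bar\delta_1$. Hence $d_1\le(\sqrt2\,\kappa_\varepsilon(D)+1)\bar\delta_1$.

By (4.8), $\|\zeta^1\|\le2\bar\delta_1/\sqrt\gamma$, and for every solution

$$a^1-Cu^*=C(u^1-u^*)-\frac{\Delta a^1}{\gamma},\qquad a'^1-\pi^*=H^{-1/2}(\hat\lambda^1-\lambda^*)-\Delta\sigma^1-\frac{\zeta^1}{\sqrt\gamma}.$$

It follows that $\bar d_1=O(d_1+\bar\delta_1/\gamma)$. Thus $\Phi=O(\gamma\kappa_\varepsilon(D)^2+1/\gamma)\,\bar\delta_1^2$ with absolute constants, which proves the theorem. □

We can now show that the exponent in (3.2) is attained by the simplest proximal terms.

**Theorem 6.** *There is an absolute constant $c$ such that, for every $t\ge2$, the following problems exist.*

*a) A convex quadratic program with four variables and two constraints, on which $H=R=S=I$ gives $\tau\le ct$, while the basic ADM has $\tau\ge(t-1)^2/4$ for every $H=\beta I\succ0$.*

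*b) An affine monotone VI with fourteen variables and two constraints, on which $H=R=S=I$ gives $\tau\le ct$, while the basic ADM has $\tau\ge(t-1)^2/4$ for every $H\succ0$.*

*Proof.* a) Start from $x,y\in\mathbb R$, $F=0$, $b=0$ and

$$A=(\varrho,\ 1/t)^T,\qquad B=(-1,\ 0)^T,\qquad\varrho=\sqrt{1-t^{-2}}. \tag{4.9}$$

For $D=0$ and $H=\beta I$, consider the two-dimensional space

$$P=\{(x,y,\lambda)\mid x=\varrho y,\ A^T\lambda=0\}.$$

On $P$ we have $|B^T\lambda|=\|\lambda\|/t$ and $\|Ax+By\|=|y|/t$. Hence $Tp=Gq$ with $\|q\|_G=\|p\|_G/t$. Theorem 2 with $r=0$ gives the lower bound, and this bound survives the enlargement.

For $H=R=S=I$ we have $G\preceq2I$. The matrix $(A,B)$ has determinant $1/t$ and norm at most $\sqrt2$. Therefore $\kappa_\infty\le2\|T^{-1}\|\le2\sqrt2\,t$. Theorem 4a) adds two variables and yields $\bar D\succ0$ with $\bar\tau=O(t)$.

An invertible linear change of variables in each block turns $\bar D$ into the identity. Such a change preserves the runs and residuals of both methods.

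b) Let $\Omega$ be the rotation of $\mathbb R^2$ by a right angle. Start from $A=I$, $B=-I$, $b=0$ and

$$F_1(x)=(1+1/t)\Omega x,\qquad F_2(y)=-\Omega y.$$

For $p=(y,y,(1+1/t)\Omega y)$ we have $Tp=(0,\Omega y/t,0)$. With $D=0$ and any $H$, this equals $Gq$, where

$$t\|q\|_G=\|\Omega y\|_{H^{-1}}\le\|p\|_G.$$

The equation $T(x,y,\lambda)=(v_1,v_2,v_3)$ has the unique solution given by

$$\Omega x=t(v_1+v_2-\Omega v_3),\qquad y=x-v_3,\qquad\lambda=v_2+\Omega y.$$

Thus $T$ is nonsingular and $\|T^{-1}\|=O(t)$. Theorem 2 gives the lower bound. Theorem 5, applied with $H=R=S=I$, adds ten variables and gives $\bar\tau=O(t)$. Change variables as in a). □

*Remark 2.* The separation is not caused by the use of different seminorms. For (4.9), each basic ADM step after the first multiplies $(y,\lambda_2/\beta)$ by $\varrho$ times a rotation. Its asymptotic convergence factor is $1-\Theta(t^{-2})$ in every norm. The proximal method has factor at most $2^{-1/(ct)}$.

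*Remark 3.* The number of new variables in Theorem 4a) has the right order. For $m$ independent copies of (4.9) with $H=I$, one has $\kappa(0)=t$, and Theorem 2 applies with $i=2m$. If $r$ variables are appended with objective $\frac12\|\xi\|^2$, then (3.6) holds for every admissible proximal matrix. A bound $\tau\le ct$ for large $t$ therefore requires $r$ to be at least a fixed fraction of $m$. Our construction uses $r=m$.

## 5. Concluding remarks

The advice to keep proximal matrices small can cost a quadratic number of iterations, and by Theorem 1 it cannot cost more in terms of the halving time. Two observations bear on the choice of the matrices.

**The proximal term.** Its effect depends on what it couples, as well as on its size. In (4.1) it couples the primal variables to variables with weak curvature, and this damps the slow oscillations of the method. For the basic ADM on a convex program, Theorem 4a) needs one additional vector of the size of $y$. In a consensus problem with common variable $y$, all local sub-problems and multiplier updates therefore remain as they are.

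**The penalty term.** Theorem 6b) shows that, for monotone VIs, no choice of a constant penalty matrix can in general replace the proximal term.

For continuous $f,g$ and $R,S\succ0$, the enlarged methods are instances of the method of [9]. Its convergence theorem for summable sub-problem errors therefore applies to them. The accelerated rates, however, have been proved only for exact solutions. The constants have not been optimized, and we have made no numerical comparison with restarted methods. We also do not know whether (3.6) is attained when the number of added variables is much smaller than the number of slow directions.
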